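# Randomized Greedy MIS in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy maximal independent set (MIS) of an ordered graph is obtained by scanning the vertices and keeping each one that has no neighbor kept earlier. Computing it is P-complete. Under a uniformly random ordering it underlies the PIVOT algorithm for correlation clustering, and known bounds on its dependency depth allow it to be computed with $O(\log^2 n)$ bits of work space.

We give a deterministic algorithm that uses $O(\log n)$ bits and, on every $n$-vertex graph, computes the greedy MIS exactly for all but an $n^{-c}$ fraction of the orderings, for any fixed $c$. The ordering is part of the read-only input, and the algorithm reports failure on the remaining orderings. If the ordering comes from adversarial scores in $[0,1]$ perturbed by Laplace noise of scale $\sigma$, and the rounded perturbed scores are also given, the space is $O(\log n+1/\sigma)$ with high probability. Improving this at $\sigma=\Theta(1/\log^2 n)$ would improve Savitch's bound for directed reachability in the branching program model.

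The analysis rests on a structural property of the greedy process. With unit-rate exponential priorities, a given vertex lies in at most $(e/t)^r$ connected sets of $r+1$ vertices that survive until time $t$, in expectation and on every graph. This also gives the sharp threshold at which a chunk of the ordering shatters.

## 1 Introduction

Many graph algorithms scan their input in random order and accept every item that does not conflict with an earlier choice. The basic example is *randomized greedy MIS*. On a line graph it gives randomized greedy matching. On the positive edges of a complete signed graph it selects the cluster centers of PIVOT, the expected 3-approximation for correlation clustering of Ailon, Charikar and Newman [2].

For a worst-case ordering, computing the greedy MIS is P-complete [7]. A random ordering is easier. Blelloch, Fineman and Shun [5] showed that the process then needs $O(\log^2 n)$ parallel rounds with high probability, and Fischer and Noever [10] obtained the tight bound $O(\log n)$. Cambus, Choo, Miikonen and Uitto (CCMU) [6] simulate the process exactly on parallel machines with sublinear memory. They cut the ordering into prefixes of low degree, and cut these into chunks whose components have size $O(\log n)$.

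We ask how little memory an exact simulation needs *in total*. Following a chain of $\Theta(\log n)$ dependencies, with a vertex name stored at each step, takes $\Theta(\log^2 n)$ bits. To our knowledge this is the best previous bound, and the analysis of the depth cannot be improved further. We show that a whole chain can be stored in the space of a constant number of vertex names. Thus, on every graph, almost every instance of this P-complete problem is solved in logarithmic space.

### 1.1 Computational model

Our algorithms are deterministic. They have read-only input and write-only output, and we count the bits of work space. The ordering is part of the input and may be read repeatedly. An algorithm is *errorless* if it always halts and either outputs exactly the greedy MIS or reports failure. The graph is arbitrary, and probabilities are over the ordering alone.

**Model 1 (Random ordering).** The input is a graph $G=(V,E)$ and a uniformly random ordering $\pi:[n]\to V$.

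**Model 2 (Perturbed ordering).** An adversary chooses $G$ and a score in $[0,1]$ for each vertex. Independent noise of density $e^{-|z|/\sigma}/(2\sigma)$ is added to the scores, giving values $x(v)$. The input consists of $G$, the ordering by increasing $x(v)$, the integer $\lceil 2/\sigma\rceil$, and the integers $\lceil 2x(v)/\sigma\rceil$.

Model 2 is a smoothed model in the sense of Spielman and Teng [22]. When $\sigma$ is a small enough multiple of $1/(n\log n)$, the adversary can dictate the whole ordering.

### 1.2 Our contributions

1. Our main result (Theorem 14) is an errorless algorithm that uses $O(\log n)$ space and succeeds with high probability in Model 1. It needs no bound on degree or arboricity.

2. In Model 2, the same holds with space $O(\log n+1/\sigma)$ (Theorem 15). Noise of scale $1/\log n$ therefore suffices for logarithmic space. A bound of $o(\log^2 n)$ at a suitable $\sigma=\Theta(1/\log^2 n)$ would give branching programs of size $2^{o(\log^2 n)}$ for directed reachability (Proposition 16).

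3. We bound the expected number of connected sets that survive the greedy process (Lemma 5). With unit-rate exponential priorities, it follows that the survivors at time $t$ with priorities in $(t,(1+\mu)t]$ form components of size $O(\log n)$ with high probability, for every fixed $\mu<1$. This fails for every $\mu>1$ (Theorem 6). The chunks of CCMU correspond to $\mu=\Theta(1/\log\Delta)$, where $\Delta$ is the maximum degree.

4. With high probability, the exact outputs of PIVOT and of randomized greedy matching are computable in logarithmic space (Corollary 17). In the massively parallel computation (MPC) model with sublinear local memory and polynomial total memory, randomized greedy MIS reduces to forest connectivity in $O(1)$ rounds (Corollary 18).

The running time in Model 1 is polynomial, with a large exponent.

### 1.3 Outline and notation

**Outline.** Section 2 explains the ideas. Section 3 proves the structural properties, and Section 4 gives the algorithm and its analysis. Section 5 derives the results for the two models, and Section 6 lists open questions. Two proofs are deferred to Appendix A.

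**Notation.** We write $I$ for the greedy MIS and $N[S]$ for the closed neighborhood of $S$. A set $S$ is *attached* to a disjoint set $R$ if every component of $G[R\cup S]$ meets $R$. Logarithms are to base 2. "With high probability" means with probability at least $1-n^{-c}$ for any fixed $c$. Hidden constants may depend on $c$.

### 1.4 Further related work

Nguyen and Onak [18] introduced the recursive evaluation of greedy MIS. Yoshida, Yamamoto and Ito [23] bounded its expected total cost when neighbors are examined in increasing order. Mitrović and Sheu [16] recently proved that this recursion has depth $O(\log n)$ with high probability. Together, these results give polynomial time and $O(\log^2 n)$ space. Truncating PIVOT gives a $(3+\varepsilon)$-approximation in constantly many rounds [3], but changes its output.

An arbitrary MIS can be found deterministically in $O(\log^2 n)$ space with Luby's algorithm [15]. Biswas, Raman and Saurabh [4] give an algorithm that uses $O(\Delta\log n)$ space.

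Our algorithm borrows two ideas. The first is to walk through a recursively defined graph by rotation maps [20] while storing a single vertex name, as Reingold [19] does for connectivity. The second comes from Ghaffari's local computation algorithm [11], which builds on Ghaffari and Uitto [12]: a vertex may consult $2^{O(g)}$ neighbors if it only asks about their state $g$ rounds earlier. Those two algorithms modify the MIS process so that vertices with too many relevant neighbors wait. An exact simulation cannot do this.

Our analysis follows Fischer and Noever [10] in reserving an earlier part of the ordering for each step along a path. Lemma 5 allows a whole connected set to share one such part.

## 2 Techniques

### 2.1 Storing ports

We divide the ordering into $L=O(\log n)$ *levels* of doubling size. Let $G_{i,j}$ be the graph induced by the vertices of level at most $i$ that survive the levels up to $j$. Its degrees are typically at most about $2^{i-j}$.

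The algorithm keeps one current vertex. After crossing an edge of $G_{i,j}$, it remembers the position of the old vertex in the neighbor list of the new one. This *port* typically takes $O(i-j)$ bits.

### 2.2 Doubling the look-back

To use a port of $G_{i,j}$ we must know which neighbors survive, and this requires recursive calls. Deriving $G_{i,j}$ from $G_{i,j-1}$ would stack ports of lengths $1,2,3,\dots$, at quadratic cost. We use the graphs $G_{i,i-1},G_{i,i-2},G_{i,i-4},\dots$ instead. When a query at level $i$ makes a query at level $i'$, the lengths of the stored ports then form a geometric series with sum $O(i-i')$. These sums telescope to $O(L)$.

### 2.3 Bounding every stack

This calculation uses typical degrees, and it ignores dependencies inside a level. A single level can cost $\Theta(\log n)$ bits, so we must show that no stack meets too many expensive levels. The main tool says that the surviving graph has no more connected sets than one would expect at degree $1/t$.

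**Lemma 3 (Structural lemma, informal).** *With unit-rate exponential priorities, the expected number of $r$-vertex sets that are attached to a given vertex and survive with it until time $t$ is at most $(e/t)^r$.*

Following the vertices one at a time, with time $t/r$ for each, loses a factor $r^{\Theta(r)}$. Lemma 3 avoids this loss. Each vertex of a connected set whose priorities lie in a narrow window therefore contributes a small constant factor to a union bound. From a large stack we extract a connected witness with many such vertices, and we show that such a witness is unlikely to exist.

## 3 Structural properties of randomized greedy MIS

In the analysis, the ordering is generated by independent real *priorities* $T(v)$ with densities $\varphi_v$. The *hazard rate* of $v$ is $h_v(t)=\varphi_v(t)/\Pr[T(v)>t]$. The *history up to time $t$* reveals the priorities that are at most $t$. The survivors at time $t$ are
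$$A_t=V\setminus N[\{u\in I:T(u)\le t\}].$$
The history up to time $t$ determines $A_t$, and every vertex of $A_t$ has priority greater than $t$.

For weights $w:V\to\mathbb R_{>0}$, write $w(S)=\sum_{u\in S}w(u)$ and $w^S=\prod_{u\in S}w(u)$. We begin with a weighted form of the classical percolation argument for counting connected sets (see Kesten [14]).

**Lemma 4.** *Let $R,B\subseteq V$ be disjoint, and put $\beta(S)=w(N[R\cup S]\cap B)$. For every $z>0$,*
$$\sum_{S\subseteq B\text{ attached to }R}\ e^{-z\beta(S)}\prod_{u\in S}\big(e^{zw(u)}-1\big)\le 1 .$$

*Proof.* Open each $u\in B$ independently with probability $1-e^{-zw(u)}$. The term for $S$ is the probability that $S$ is exactly the set of open vertices reachable from $R$ through open vertices. These events are disjoint. ∎

**Lemma 5 (Structural lemma).** *Let $R\subseteq X\subseteq V$, $r\ge1$ and $\tau>0$. Suppose that on $[s-\tau,s]$ the hazard rate of each $u\notin X$ is bounded and is at least $w(u)$. Conditioned on the priorities of $X$ and on the history up to time $s-\tau$,*
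$$\mathbb E\sum_{S} w^S\,\mathbf 1[R\cup S\subseteq A_s]\le (e/\tau)^r,$$
*where $S$ ranges over the $r$-element subsets of $V\setminus X$ attached to $R$.*

*Proof.* Let $Z_t$ be the sum with $A_t$ in place of $A_s$, and let $y(t)=\mathbb E Z_t$. Call $S$ *live* if $R\cup S\subseteq A_t$. Define $\beta$ as in Lemma 4 with $B=A_t\setminus X$.

Suppose that $Z_t>0$, and let $\bar\beta$ be the average of $\beta(S)$ over the live sets, weighted by $w^S$. Lemma 4, the inequality $e^x-1\ge x$ and Jensen's inequality give $z^rZ_te^{-z\bar\beta}\le1$. Taking $z=r/\bar\beta$ gives $\bar\beta\ge (r/e)Z_t^{1/r}$. Hence, for every history,
$$\sum_{S\text{ live}}w^S\beta(S)\ge \frac re\,Z_t^{1+1/r}.\tag{1}$$

Let $\varepsilon$ be so small that no priority of $X$ lies in $(t,t+\varepsilon]$. Two or more other priorities lie in this interval with probability $O(\varepsilon^2)$. If the only one belongs to a vertex of $N[R\cup S]\cap B$, then that vertex joins $I$ and $S$ stops being live. This has probability at least $\varepsilon\beta(S)-O(\varepsilon^2)$. By (1) and Jensen's inequality,
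$$y'(t)\le-\frac re\,y(t)^{1+1/r}$$
wherever the nonincreasing function $y$ is differentiable.

We may assume that $y(s)>0$. Then $y^{-1/r}$ is positive and nondecreasing on $[s-\tau,s]$, with derivative at least $1/e$ almost everywhere. Therefore $y(s)^{-1/r}\ge\tau/e$. ∎

A first consequence, which the algorithm does not need, is the exact threshold for shattering.

**Theorem 6 (Shattering threshold).** *Let the priorities be exponential with rate 1. Let $H$ be the graph induced by the vertices of $A_t$ with priority at most $(1+\mu)t$.*

1. *Let $0<\mu<1$ and $\rho=\mu e^{1-\mu}$. For every graph, every $t>0$ and every vertex $v$, the probability that $v$ lies in a component of $H$ with more than $r$ vertices is at most $2\rho^r/(1-\rho)$.*
2. *For every $\mu>1$ there are $t>0$ and $n$-vertex graphs for which $H$ has a component of size $\Omega(n)$ with probability $1-o(1)$.*

*Proof sketch.* Lemma 4 handles candidate components with few surviving neighbors, and Lemma 5 handles the others. Sparse random graphs give the second part. See Appendix A.1. ∎

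For the algorithm we apply Lemma 5 repeatedly, on a time scale in which a level has length one.

**Definition 7.** The priorities are *smooth up to time $s^*$* if, for every $v$, the density $\varphi_v$ is positive and continuous on $(-\infty,s^*]$, we have $\Pr[T(v)>s^*]>0$, and for all $s\le s^*$,
$$h_v(t)\ge h_v(s)/4\quad\text{for }s-1\le t\le s,\qquad \varphi_v(t)\le 2^{t-s}\varphi_v(s)\quad\text{for }t\ge s.$$

Fix $0<\tau\le1$. We consider sequences $x_0,S_1,\dots,S_m$ consisting of a vertex followed by *pieces*, which are vertex sets. The pieces are pairwise disjoint and avoid $x_0$. Each piece is listed in a fixed order that does not depend on the priorities. A *pattern* specifies $m$ and the following data for each $a\in[m]$:

- a size $r_a\ge1$;
- times $s_a<u_a$, with $s_a\le s^*$ and, for $a>1$, $s_{a-1}\le s_a-\tau$;
- a set of positions in the list $x_0,S_1,\dots,S_{a-1}$, which selects a *root set* $R_a$;
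- for each $r_a$-element set $S$, a region $\Omega_a(S)\subseteq(s_a,u_a]^S$ of volume at most $V_a$.

The sequence is a *witness* for the pattern if, for every $a$, the piece $S_a$ has size $r_a$, is attached to $R_a$, satisfies $R_a\cup S_a\subseteq A_{s_a}$, and has its vector of priorities in $\Omega_a(S_a)$.

**Lemma 8.** *If the priorities are smooth up to time $s^*$, then a given pattern has a witness with probability at most*
$$n\prod_{a=1}^m\Big(\frac{4e\cdot2^{u_a-s_a}}{\tau}\Big)^{r_a}V_a .$$

*Proof.* We bound the expected number of witnesses, adding one piece at a time. There are $n$ choices of $x_0$.

Fix $x_0,S_1,\dots,S_{a-1}$, and let $X$ be the set of their vertices. Whether they meet their conditions is determined by the priorities of $X$ and the history up to time $s_a-\tau$. Condition on this information and put $w(u)=h_u(s_a)/4$. By smoothness, Lemma 5 applies on $[s_a-\tau,s_a]$.

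Now also reveal the history up to time $s_a$. The priorities of the vertices $u\in A_{s_a}\setminus X$ are still independent, and their conditional densities on $(s_a,u_a]$ are at most $4\cdot2^{u_a-s_a}w(u)$. A surviving set $S$ therefore has its priorities in $\Omega_a(S)$ with probability at most $(4\cdot 2^{u_a-s_a})^{r_a}w^SV_a$. By Lemma 5, the expected number of valid choices of $S_a$ is at most the $a$-th factor of the product. ∎

## 4 Greedy MIS in small space

### 4.1 The algorithm

The algorithm uses a *level function* $\mathrm{lev}:V\to\{0,\dots,L\}$ that is nondecreasing along the ordering. Put $\Lambda=L+\log n$. We assume that levels can be computed in $O(\Lambda)$ space and that level 0 has $O(\log n)$ vertices. We run greedy on level 0 directly and keep the result in a table, with one bit per vertex.

Let $B_j=V\setminus N[\{u\in I:\mathrm{lev}(u)\le j\}]$. Every vertex of $B_j$ has level greater than $j$. For a level $i\ge1$, put $k^*=\lceil\log i\rceil$, and for $0\le k\le k^*$ define
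$$j_k=\max\{0,i-2^k\},\qquad H_k=G[\{v\in B_{j_k}:\mathrm{lev}(v)\le i\}].$$
Then $H_0\subseteq H_1\subseteq\dots\subseteq H_{k^*}$, and all vertices of $H_0$ have level $i$. Membership in $H_{k^*}$ can be decided from the input and the table. The *ports* at a vertex of $H_k$ number its neighbors in $H_k$ in increasing order.

There are two global registers: the current vertex `cur` and the current level $i$. The procedures have the following specifications.

- Move$_k(p)$ starts at $x\in H_k$ and moves `cur` to its $p$-th neighbor $y$ in $H_k$. It returns the port of $x$ at $y$, and reports whether $y$ precedes $x$. If there is no such neighbor, it returns $\bot$ without moving.
- Probe$_k(p)$ starts in $H_k$ and decides whether the $p$-th neighbor in $H_{k+1}$ lies in $H_k$. It returns $\bot$ if there is no such neighbor.
- Test$_k$ starts in $H_{k+1}$ and decides whether `cur` lies in $H_k$.
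- Count starts in $H_0$ and returns the number of earlier neighbors in $H_0$.
- Solve starts in $H_0$, and Member starts anywhere. Both decide whether `cur` lies in $I$.

All procedures other than Move restore `cur`.

**Algorithm 1: Navigating the graphs $H_k$**

```
Move_k(p):
    if k = k*: scan the input directly, in shared scratch space, and return
    call Probe_k(1), Probe_k(2), ... until the p-th "yes", at port p'
        (if the neighbor list ends first, return ⊥)
    q' ← Move_{k+1}(p'), keeping its direction bit
    return the number of "yes" answers among Probe_k(1), ..., Probe_k(q')

Probe_k(p):
    q ← Move_{k+1}(p); if q = ⊥: return ⊥
    ans ← Test_k; Move_{k+1}(q); return ans

Test_k:
    if lev(cur) ≤ j_k: return no
    for p = 1, 2, ...:
        q ← Move_{k+1}(p); if q = ⊥: return yes
        ans ← no
        if lev(cur) ≤ j_k:
            d ← i − lev(cur); ans ← Member; i ← lev(cur) + d
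        Move_{k+1}(q)
        if ans: return no
```

**Algorithm 2: Membership in the greedy MIS**

```
Member:
    i ← lev(cur); if i = 0: answer from the table
    if cur is not in H_{k*}: return no
    for k = k*−1 down to 0: if not Test_k: return no
    return Solve

Solve:
    p ← 1
    loop:
        if p > Count: return yes
        q ← Move_0(p); b ← q − Count; erase p and q
        ans ← Solve
        p ← Move_0(Count + b)
        if ans: return no
        p ← p + 1

Count:
    visit the neighbors in turn with Move_0, moving back after each,
    and count those that precede the starting vertex
```

Local variables are kept on a stack in a self-delimiting binary code and are erased when no longer needed. In particular, Solve keeps only the *offset* $b$ during its recursive call. It recovers $p$ when it moves back.

**Lemma 9.** *The procedures halt and meet their specifications. Moreover, if Test$_k$ starts at $x$ and calls Member at $u$, then*
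$$j_{k+1}<\mathrm{lev}(u)\le j_k<\mathrm{lev}(x)\qquad\text{and}\qquad x\in B_{\mathrm{lev}(u)-1}.$$

*Proof.* We use induction on $i$ and, for fixed $i$, downward induction on $k$.

Let $x\in H_{k+1}$ have level greater than $j_k$. Then $x\notin H_k$ exactly when $x$ has a neighbor in $I$ whose level lies in $(j_{k+1},j_k]$. Every such neighbor belongs to $H_{k+1}$, so Test$_k$ is correct. The scan is in increasing order and stops at the first such neighbor, which gives the second assertion. The correctness of Probe$_k$ and Move$_k$ follows.

A vertex of level $i$ outside $H_0$ has a neighbor in $I$, so it is not in $I$. For a vertex of $H_0$, every earlier neighbor in $I$ also lies in $H_0$. Hence Solve is correct by induction along the ordering, and so is Member. ∎

### 4.2 The shape of the stack

Fix a moment at which the innermost active call is not a Member call. This loses nothing, since a new Member call adds only $O(\Lambda)$ bits to the preceding stack. The *start vertex* of a call is the value of `cur` when the call was made.

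Split the stack into *segments*, each beginning with a Member call. Number them $0,\dots,F$ from the inside out. Let $v_f$ be the start vertex of the Member call of segment $f$. Put $i_f=\mathrm{lev}(v_f)$, $i_{-1}=0$ and $\gamma_f=i_f-i_{f-1}$. Within segment $f$, the symbols $H_k$, $j_k$ and $k^*$ refer to level $i_f$.

List the active calls other than Member from the inside out. Their start vertices form the *trail*. A Solve call whose active subcall is Solve is *waiting*. The other listed calls are *navigating*. Each listed call receives a *stamp*:

- Move$_k$ and Probe$_k$ receive $j_k$.
- Solve and Count receive $j_0$.
- Test$_k$ receives $j_{k+1}$, with one exception. For $f\ge1$, the Test call of segment $f$ that called Member at $v_{f-1}$ receives $i_{f-1}-1$.

**Lemma 10.**

1. *We have $1\le i_0<\dots<i_F\le L$. The trail vertices of segment $f$ have levels in $(i_{f-1},i_f]$, and the last of them is $v_f$.*
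2. *Consecutive trail vertices are equal or adjacent. The stamps are nondecreasing, and a call with stamp $j$ starts in $B_j$.*
3. *Segment $f$ has $O(\log(2\gamma_f))$ navigating calls. At most three have any given index $k$, and each index satisfies $2^k\le2\gamma_f$. The sum of $i_f-j$ over the stamps $j$ of these navigating calls is $O(\gamma_f)$. In the whole stack, $O(1)$ navigating calls share any given stamp.*
4. *The waiting calls of segment $f$ come last. Their start vertices extend the start vertex of its navigating Solve call to an increasing path in $H_0$ ending at $v_f$.*

*Proof.* Read from the outside in, a segment consists of Member, possibly some Solve calls and a Count call, and then a subsequence of
$$\text{Move}_0,\ \text{Probe}_0,\ \text{Test}_0,\ \text{Move}_1,\ \text{Probe}_1,\ \text{Test}_1,\ \dots$$
Each procedure makes its subcalls at its own start vertex or at a neighbor, and Member makes them at its own start vertex. Solve recurses only at an earlier neighbor in $H_0$. This proves part 4 and the adjacency in part 2.

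For $f\ge1$, the innermost call of the segment is some Test$_\kappa$. By Lemma 9, $1\le i_{f-1}\le j_\kappa$, and hence $2^\kappa\le\gamma_f$. The same lemma shows that its start vertex has level greater than $j_\kappa$ and lies in $B_{i_{f-1}-1}$. All other listed calls of the segment start in $H_\kappa$. In segment 0, all listed calls start in $H_{k^*}$, and $2^{k^*}\le2\gamma_0$. Parts 1 and 2 now follow from the specifications.

Part 3 follows by summing a geometric series. For its last assertion, note that the numbers $j_k$ are distinct and that the stamps of segment $f$ lie in $[i_{f-1}-1,i_f-1]$. ∎

### 4.3 The size of the stack

Call the level function *faithful* to the priorities if
$$T(v)\le\mathrm{lev}(v)+2\ \text{ for all }v,\qquad T(v)>\mathrm{lev}(v)-1\ \text{ whenever }\mathrm{lev}(v)\ge1 .$$
Then $B_j\subseteq A_j$ for every $j\ge0$. We assume faithfulness for the rest of this section.

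Let $Q$ be a large absolute integer constant, fixed in Appendix A.2. Consider a segment $f$ and an index $k\le k^*$, and put $g=2^k$. The priorities in $H_k$ lie in $(i_f-g,i_f+2]$. Divide this interval into $(g+2)2^gQ$ *windows* of length $2^{-g}/Q$.

An *anchor* is a vertex $x\in H_k$ that is either a trail vertex of segment $f$ or the vertex $v_{f-1}$. A *clump* at $x$ is a subset of $V(H_k)\setminus\{x\}$ that is attached to $\{x\}$ and has all its priorities in one window. Let $m_{f,k}$ be the largest size of a clump at any anchor. Set $m_{f,k}=0$ if there is no anchor or if $k>k^*$. The neighbors of an anchor in one window form a clump, so
$$\deg_{H_k}(x)\le (g+2)2^gQ\,m_{f,k}.\tag{2}$$

**Lemma 11.** *Apart from the innermost call of the stack, the number of bits used by segment $f$ is*
$$O\Big(\gamma_f+m_{f,0}+\sum_{k:\,2^k\le4\gamma_f}\log(1+m_{f,k})\Big).$$

*Proof.* A call with index $k$ stores $O(k+1)$ bits of control information. This includes the number $d\le2^{k+1}$ in Test, and we also charge the loop index of Member here. The call further stores $O(1)$ ports and counters. Each is at most one more than the degree in $H_{k+1}$ of its own start vertex or of the start vertex of its active subcall. Both vertices are anchors. By (2), the call uses $O(2^k+\log(1+m_{f,k+1}))$ bits. In the same way, Count and the navigating Solve call use $O(1+\log(1+m_{f,0}))$ bits. We sum these bounds using Lemma 10(3).

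It remains to show that the offsets of the waiting calls sum to $O(m_{f,0})$. The offset of a step from $x$ down to $y$ counts the neighbors of $y$ in $H_0$ with priority in $(T(y),T(x)]$. These include $x$, and different steps count disjoint sets.

The steps that stay inside a given window are consecutive. The vertices they count form a clump at the earliest path vertex in that window, so their offsets sum to at most $m_{f,0}$. There are $6Q$ windows. Fewer than $6Q$ steps change window, and each has offset at most $6Qm_{f,0}$ by (2). ∎

**Lemma 12.** *Let the priorities be smooth up to time $L-1$. With high probability, for every faithful level function, every stack that arises and every $k\ge0$,*
$$\sum_f m_{f,k}=O(g^22^g\Lambda),\qquad\text{where }g=2^k .$$

*Proof sketch.* We shorten the increasing paths on the trail to induced paths, add the clumps, and apply Lemma 8 at times $g$ units before the stamps. An induced path with $r$ vertices gains a factor $2/r!$ because its priorities are monotone. Each clump vertex gains a factor $O(1/Q)$. These gains outweigh the number of patterns. See Appendix A.2. ∎

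**Theorem 13.** *Let the priorities be smooth up to time $L-1$. With high probability, if the level function is faithful, then Member uses $O(L+\log n)$ bits from every start vertex.*

*Proof.* The table, the registers, the scratch space and the innermost call take $O(\Lambda)$ bits. Sum the bound of Lemma 11 over the segments. We have $\sum_f\gamma_f\le L$, and $\sum_f m_{f,0}=O(\Lambda)$ by Lemma 12.

For the remaining terms, use $\log(1+m)\le3g+2m/8^g$ with $g=2^k$. The terms $3g$ sum to $O(\gamma_f)$ in segment $f$. By Lemma 12, the other terms sum to
$$O\Big(\Lambda\sum_{g\ge1}g^24^{-g}\Big)=O(\Lambda).\qquad ∎$$

## 5 Random and perturbed orderings

To obtain an errorless algorithm, we run Member at every vertex and report failure if the space bound is ever exceeded. Otherwise we run it again and print $I$. It remains to choose the priorities and the levels.

**Theorem 14 (Random ordering).** *For every $c>0$ there is an errorless algorithm with $O(\log n)$ work space that, on every $n$-vertex graph, outputs the greedy MIS for at least a $1-n^{-c}$ fraction of the orderings.*

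*Proof.* Let $n_0=C\lceil\log n\rceil$ for a large integer constant $C$. Let $\mathrm{lev}(\pi(p))$ be the least $j\ge0$ with $p\le2^jn_0$, and put $L=\mathrm{lev}(\pi(n))$. If $L=0$, the table is the answer.

Otherwise, for the analysis only, generate $\pi$ from the priorities $T(v)=\log(2nU_v/n_0)$, where the $U_v$ are independent and uniform in $(0,1)$. The density is proportional to $2^t$ on its support. Since $2^{L-1}n_0<n$, we have $\Pr[T(v)\le L-1]<1/2$. Hence the priorities are smooth up to time $L-1$.

The number of priorities that are at most $j$ is binomial with mean $\min\{n,2^{j-1}n_0\}$. By Chernoff bounds, with high probability and for every $0\le j\le L$, at most $2^jn_0$ priorities are at most $j$, and at least $\min\{n,2^jn_0\}$ are at most $j+2$. The level function is then faithful, and Theorem 13 applies with $L=O(\log n)$. ∎

**Theorem 15 (Perturbed ordering).** *In Model 2 there is an errorless algorithm with $O(\log n+1/\sigma)$ work space that succeeds with high probability, for every graph and every choice of scores.*

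*Proof.* Let $D=C\lceil\log n\rceil$ for a large integer constant $C$. Put
$$T(v)=2x(v)/\sigma+D,\qquad \mathrm{lev}(v)=\lceil T(v)\rceil,\qquad L=\lceil2/\sigma\rceil+2D .$$
With high probability all levels lie in $\{1,\dots,L\}$, and we report failure otherwise. The level function is faithful.

The densities satisfy $\varphi_v(t)\le2^{|t-s|}\varphi_v(s)$ for all $s$ and $t$. For $s-1\le t\le s$, this gives $\varphi_v(t)\ge\varphi_v(s)/2$ and, by integration, $\Pr[T(v)>t]\le2\Pr[T(v)>s]$. So the priorities are smooth, and Theorem 13 applies. ∎

Savitch's theorem [21] gives branching programs of size $2^{O(\log^2 N)}$ for reachability in $N$-vertex directed graphs. The next proposition shows that a general improvement of the term $1/\sigma$ would improve this bound.

**Proposition 16.** *There is a constant $a>0$ with the following property. Suppose that for $\sigma=a/\log^2 n$, some errorless algorithm in Model 2 uses space $s(n)\ge\log n$ and succeeds with probability at least $1/2$ for every graph and all scores. Then reachability in $N$-vertex directed graphs has branching programs of size $2^{O(s(n))}$, for some $n=N^{\Theta(1)}$.*

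*Proof.* Repeated squaring gives a circuit for reachability that consists of polynomially many NOR gates of unbounded fan-in and has depth $O(\log N)$. View its inputs and gates as vertices and its wires as edges. Place the inputs in layer 1 and each gate in a layer above those of its inputs. Add one vertex in layer 0, adjacent to exactly the inputs of value 0. Under any ordering that respects the layers, a gate lies in the greedy MIS exactly when its value is 1.

Let $D=O(\log n)$ be the last layer, and give layer $j$ the score $j/D$. Some noise term has absolute value at least $1/(2D)$ with probability at most $ne^{-1/(2D\sigma)}$. This is at most $1/6$ when $a$ is small. So for each input, with probability at least $1/3$, the ordering respects the layers and the algorithm succeeds.

By a union bound, as in Adleman [1], there are $O(N^2)$ noise vectors that respect the layers and such that every input succeeds with one of them. The branching program hardwires these vectors and tries them in turn. ∎

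**Corollary 17.** *Given a complete signed graph and a uniformly random ordering of its vertices, the clustering returned by PIVOT can be computed in $O(\log n)$ space with high probability. Given a graph and a uniformly random ordering of its $m$ edges, the greedy matching can be computed in $O(\log n)$ space with probability at least $1-m^{-c}$, for any fixed $c$.*

*Proof.* For PIVOT, apply Theorem 14 to the positive edges and assign each vertex $v$ to the earliest vertex of $I\cap N[v]$. For the matching, apply it to the line graph. ∎

**Corollary 18.** *Consider the MPC model with local memory $O(n^\delta)$, for a fixed $\delta>0$, and polynomial total memory. Computing the greedy MIS in Model 1, with high probability, reduces in $O(1)$ rounds to finding the connected components of one forest with $n^{O(1)}$ vertices.*

*Proof.* We use the configuration graph, as in Nanongkai and Scquizzato [17]. Add a step counter to the space-bounded procedure Member. It has $n^{O(1)}$ configurations, and the successor of each is determined by one input bit. Lead all halting or overflowing configurations to three sinks, labelled yes, no and failure. The result is a forest. The machines generate the configurations and fetch the input bits by sorting, which takes $O(1)$ rounds [13]. The answer for $v$ is the sink in the component of its start configuration. ∎

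**Remark 19.** By Theorem 14 and a union bound, there is a list of $n^2$ orderings such that the algorithm succeeds on every $n$-vertex graph with one of them. Given this list as advice, it finds an MIS of every graph in logarithmic space. We do not know how to construct the list in logarithmic space.

## 6 Conclusions and open questions

We have shown that the exact greedy MIS of any graph can be computed in logarithmic space for almost all orderings, and that a small perturbation of adversarial scores has the same effect. Three questions remain.

**Question 1.** *Can suitable orderings be found deterministically in logarithmic space?*

This would give a deterministic logarithmic-space algorithm for MIS. Our proof of Lemma 5 uses full independence.

**Question 2.** *Can randomized greedy MIS be computed in logarithmic space and time $(n+|E|)^{1+o(1)}$, given random access to adjacency lists sorted by the ordering?*

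Our algorithm recomputes every port that it uses, which makes the exponent of its running time large.

**Question 3.** *Is there an analogue of Lemma 5 for greedy independent sets in hypergraphs?*

Our proof uses the fact that selecting a single surviving neighbor destroys a set. This fails for larger edges.

## A Deferred proofs

### A.1 Proofs for Section 3

*Proof of Theorem 6.* **Part 1.** Replace each vertex $u\ne v$ by a clique of $q$ copies, and join all copies of adjacent vertices. Give each copy an exponential priority of rate $1/q$, and take $T(u)$ to be the least priority among the copies of $u$. Only the earliest copy can join the greedy MIS, and it does so exactly when $u$ does. Hence the component of $v$ in $H$ can only grow. We work in the new graph and condition on $T(v)$.

Put $w\equiv1/q$, $R=\{v\}$, $B=A_t\setminus\{v\}$ and $\psi(z)=e^{z/q}-1$, and define $\beta$ as in Lemma 4. Suppose that $v\in A_t$, and let $S\subseteq B$ be an $r$-element set attached to $R$. Given the history up to time $t$, the set $S\cup\{v\}$ is a component of $H$ with probability at most
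$$\psi(\mu t)^re^{-\mu t\beta(S)}.\tag{3}$$

By convexity, $\psi(\mu t)\le\mu\psi(t)$. If $\beta(S)<r/t$, then (3) is therefore at most $\rho^r\psi(t)^re^{-t\beta(S)}$. By Lemma 4, these sets contribute at most $\rho^r$ in total.

If $\beta(S)\ge r/t$, then (3) is at most $(q\psi(\mu t)e^{-\mu})^rw^S$. By Lemma 5, these sets contribute at most $\rho_q^r$ in expectation, where $\rho_q=q\psi(\mu t)e^{1-\mu}/t$.

As $q\to\infty$ we have $\rho_q\to\rho<1$. Summing over all sizes that are at least $r$ and letting $q\to\infty$ proves the bound.

**Part 2.** Take the random graph $G(n,d/n)$ for a constant $d$, and reveal the edges at a vertex only when it joins $I$. When there are $m$ survivors, their number drops at rate $m$, by one plus a binomial variable with parameters $m-1$ and $d/n$. These jumps have bounded second moments. By the fluid limit theorem for Markov chains [8], $|A_t|/n$ converges in probability to the solution of $\alpha'=-\alpha(1+d\alpha)$ with $\alpha(0)=1$, which is
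$$\alpha(t)=\frac1{(1+d)e^t-d}.$$

The edges inside $A_t$ have not been revealed. So $H$ is a binomial random graph on $\Theta(n)$ vertices whose mean degree tends to $d\,\alpha(t)(1-e^{-\mu t})$. For $t=d^{-1/2}$, this quantity tends to $\mu$ as $d\to\infty$. Fix $d$ so that it exceeds 1. Then $H$ has a component of linear size with probability $1-o(1)$ [9]. Averaging over the graph completes the proof. ∎

### A.2 Proofs for Section 4

*Proof of Lemma 12.* Fix $g=2^k$ and a residue class modulo $g$. Call segment $f$ *selected* if $i_f$ lies in this class and $m_{f,k}>0$. For each selected segment, choose a clump $C_f$ of size $m_{f,k}$ with its anchor $a_f$. The set $C_f\cup\{a_f\}$ has its levels in $(i_f-g,i_f]$, so these sets are pairwise disjoint. We will show that
$$\sum_{f\text{ selected}}|C_f|=O(g2^g\Lambda).\tag{4}$$
Summing (4) over the $g$ classes proves the lemma.

**The skeleton.** We build a witness, giving each piece a stamp. Let $x_0$ be the first trail vertex. Call a vertex *used* if it is $x_0$ or belongs to a piece already built. Process the segments $f=0,\dots,F$ as follows.

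1. Go through the navigating calls of the segment in trail order. If the start vertex of a call is unused, make it a one-vertex piece. Its root is the preceding trail vertex, and its stamp is that of the preceding call.

2. If the segment has waiting calls, consider up to two targets in turn: first $a_f$, if it is defined and is the start vertex of a waiting call of this segment, and then $v_f$. For an unused target, take a shortest increasing path in $H_0$ from a used vertex to the target. Such a path exists by Lemma 10(4). By minimality it is induced, and only its first vertex is used. Its other vertices form a *path piece* with stamp $i_f-1$, rooted at the first vertex.

The used vertices form the *skeleton*. It contains every $v_f$ and every chosen anchor. The vertices added for segment $f$ have levels in $(i_{f-1},i_f]$. By Lemma 10, the stamps of the pieces are nondecreasing, and a piece with stamp $j$ lies in $B_j\subseteq A_j$ together with its root.

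Let $P$ be the total size of the path pieces. The skeleton has $P+O(L)$ vertices.

**The clump pieces.** For each selected $f$, make the vertices of $C_f$ outside the skeleton a piece with stamp $i_f$, unless there are none. Its root set consists of the skeleton vertices in $C_f\cup\{a_f\}$. The piece is attached to this set, and both lie in $A_{i_f-g}$. The roots have levels at most $i_f$. They therefore come from segments $0,\dots,f$, whose skeleton pieces have stamps less than $i_f$.

Let $M$ be the total size of the clump pieces. The left side of (4) is at most $M+P+O(L)$, so it suffices to bound $M+P$.

**Times and regions.** Sort the pieces by stamp, keeping the order of construction in case of ties. Every root then precedes the piece rooted at it. By Lemma 10(3), at most an absolute constant number $c_0$ of pieces share a stamp.

Put $\tau=1/c_0$. Give the pieces with stamp $j$ the times $s=j-g-1+\tau,\ j-g-1+2\tau,\dots$ in order. These times are at most $j-g\le L-1$, so each piece and its roots survive until the time assigned to the piece. For a piece of segment $f$, put $u=i_f+2$. By faithfulness, its priorities lie in $(s,u]$, and $u-s\le i_f-j+g+3$.

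We now specify the regions and bound the factors in Lemma 8.

- For a piece from step 1, the region is $(s,u]$, and the factor is $2^{O(i_f-j+g)}$. Its stamp $j$ is that of a navigating call of segment $f$ or of the last call of segment $f-1$. In the latter case, $i_f-j=O(\gamma_f+\gamma_{f-1})$. By Lemma 10(3), the product of these factors is $2^{O(gL)}$.

- For a path piece of size $r$, the region $\Omega(S)$ is empty unless $G[S]$ is a path. In that case it consists of the vectors in $(s,u]^S$ that are monotone along the path. Its volume is at most $2(g+4)^r/r!$. The factor is at most $2\xi^r/r!$ for some $\xi=O(g2^g)$. Since $(64\xi)^r/r!\le e^{64\xi}$, this is at most $64^{-r}\exp(O(g2^g))$. There are at most $2L$ path pieces.

- For a clump piece of size $r$, the region requires all priorities to lie in one specified window. The factor is at most $(4ec_0\cdot2^{g+3}\cdot2^{-g}/Q)^r$. We fix $Q=\lceil128ec_0\rceil$, which makes this at most $4^{-r}$.

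A fixed pattern of this form therefore has a witness with probability at most
$$\exp(O(g2^gL))\cdot64^{-P}4^{-M}.\tag{5}$$
This event depends only on the priorities. The level function was used only to construct the witness.

**Counting patterns.** Fix $P$ and $M$. The pattern is determined by the following data.

| Data | Number of choices |
|---|---|
| The levels $i_0,\dots,i_F$ | at most $2^L$ |
| The names and indices of the navigating calls, and which of their start vertices coincide | $\prod_f2^{O(\log^2(2\gamma_f))}=2^{O(L)}$ |
| The sizes of the path pieces | $2^{P+O(L)}$ |
| The positions of $v_f$ and of the path roots, for each $f$ | $8^{P+O(L)}$ |
| The sizes of the clump pieces | $2^{M+O(L)}$ |
| Their windows | $2^{O(gL)}$ |
| Their root sets | $2^{P+O(L)}$ |

For the fourth row, a segment with $N_f$ skeleton vertices requires at most three positions among them, and $N_f^3\le8^{N_f}$.

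For the last row, a skeleton vertex of segment $f'$ can be a root of the clump piece of segment $f$ only if $i_f\in[i_{f'},i_{f'}+g)$. At most one level of the residue class lies in this interval. One bit per skeleton vertex therefore determines all the root sets.

There are thus at most $2^{O(gL)}32^P2^M$ patterns. By (5), the probability that some pattern with $P+M\ge Y$ has a witness is at most
$$\exp(O(g2^gL))\sum_{y\ge Y}(y+1)2^{-y}.$$
Take $Y=Cg2^g\Lambda$ for a large enough constant $C$ depending only on $c$. The probability is then at most $4^{-g}n^{-c}$. A union bound over all $g$ and all $g$ residue classes shows that, with probability at least $1-n^{-c}$, the bound (4) holds for every stack. ∎
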